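# Random-order contention resolution for the ℓ-fold union of a linear matroid, and the adaptivity it requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri, Song and Zhang [CSZ24] showed that the ℓ-fold union $\mathcal M^\ell$ of any matroid $\mathcal M$ has a contention resolution scheme with balance $c_\ell=1-\ell^\ell \mathrm e^{-\ell}/\ell!$. This constant is optimal, but their scheme is offline. For the uniform matroid of rank ℓ, a single fixed threshold gives a prophet inequality with the same constant in random order [AM23]. We ask how much of this extends to $\mathcal M^\ell$.

If $\mathcal M$ is linear, we prove that balance $c_\ell$ is achievable online in random order, even when each accepted element must be placed immediately into one of ℓ independent sets. For arbitrary matroids we obtain $c_\ell$ if the random order is announced in advance, and otherwise $c_\ell-x_e/2$ for an element of probability $x_e$. These are existence results.

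We then construct a linear matroid showing that such algorithms must be adaptive. In random order, the best worst-case ratio achievable with $q$ adaptively chosen threshold vectors, when $\mathcal M$ has rank at most $\rho$, is $\Theta(\min\{1,\ \ell\log(2q)/\log\rho\})$.

## 1 Introduction

This paper studies online selection under a matroid union constraint. We first fix notation. Let $\mathcal M$ be a loopless matroid on a ground set $N$ of size $n$, with rank function $r$ and independence polytope $\mathcal P(\mathcal M)$. It is *linear* if it can be represented by vectors over some field. Graphic, transversal and laminar matroids are linear. A set is independent in the *ℓ-fold union* $\mathcal M^\ell$ if it splits into ℓ independent sets of $\mathcal M$.

For $\mathbf x\in[0,1]^N$, the random set $R(\mathbf x)$ includes each $e$ independently with probability $x_e$. Its members are called *active*. We write $x(T)=\sum_{e\in T}x_e$, and logarithms are to base 2.

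**Contention resolution:** Given $\mathbf x\in\mathcal P(\mathcal M^\ell)$, a *$c$-balanced contention resolution (CR) scheme* [CVZ14] selects a subset of $R(\mathbf x)$ that is independent in $\mathcal M^\ell$ and contains each $e$ with probability at least $cx_e$. Chekuri, Song and Zhang [CSZ24] proved that one can always take
$$c_\ell=\frac{\mathbf E[\min(\mathrm{Poi}(\ell),\ell)]}{\ell}=1-\frac{\ell^\ell \mathrm e^{-\ell}}{\ell!}.$$
The uniform matroid $\mathcal U_{\ell,n}$ shows that this is tight as $n\to\infty$. What may still be improved is the power granted to the scheme. Indeed, [CSZ24] closes by asking which online results for $\mathcal U_{\ell,n}$ extend to $\mathcal M^\ell$.

**Prophet inequalities:** Here the elements have independent nonnegative values $X_e$ with known distributions and finite means. They arrive one at a time and are accepted or rejected on arrival. The benchmark OPT is the expected maximum value of an independent set of $\mathcal M^\ell$.

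By the argument of Yan [Yan11], the theorem of [CSZ24] implies that fixed thresholds earn $c_\ell\cdot\mathrm{OPT}$, provided the algorithm *chooses the order*. For $\mathcal U_{\ell,n}$, Arnosti and Ma [AM23] showed that a fixed threshold earns as much in *random order*. This suggests two improvements of [CSZ24]: give up control of the order, and do so while keeping the thresholds fixed. We use the following models for them.

**Definition 1.** *A* random-order coloring scheme *knows $\mathcal M$ and $\mathbf x$. The elements arrive in uniformly random order, and each reveals on arrival whether it is active. The scheme may then irrevocably give an active element one of the colors $1,\dots,\ell$. Every color class must be independent in $\mathcal M$.*

**Definition 2.** *A* $q$-round threshold algorithm *holds a threshold for every element. It accepts an arriving element exactly when the value clears the threshold and the accepted set stays independent in $\mathcal M^\ell$. It may replace the whole threshold vector up to $q-1$ times, choosing the moments and the new vectors based on everything seen so far. Ties are broken by independent uniform labels on the elements.*

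**Main results:** The first improvement is possible for linear matroids.

**Theorem 1.1.** *Let $\lambda>0$ and $\ell\ge1$, and let $\mathbf x\in[0,1]^N$ satisfy $x(T)\le\lambda r(T)$ for all $T\subseteq N$. Put $\pi_j=\Pr[\mathrm{Poi}(\lambda)\ge j]/\lambda$.*

*(i) If $\mathcal M$ is linear, some random-order coloring scheme gives $e$ color $j$ with probability at least $\pi_jx_e$, for all $e\in N$ and $j\le\ell$.*

*(ii) For arbitrary $\mathcal M$, the same holds if the random order is announced to the scheme in advance.*

*(iii) For arbitrary $\mathcal M$ and no announcement, some scheme colors each $e$ with probability at least $(\pi_1+\dots+\pi_\ell-x_e/2)\,x_e$.*

We have $\pi_1+\dots+\pi_k=\mathbf E[\min(\mathrm{Poi}(\lambda),k)]/\lambda$. The rank-one matroid with $x_e=\lambda/n$ and $n\to\infty$ shows that no such partial sum can be improved, even offline. So in (i) and (ii), one coloring gives worst-case optimal CR schemes for $\mathcal M,\mathcal M^2,\dots,\mathcal M^\ell$ simultaneously. Taking $\lambda=\ell$ gives the following.

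**Corollary 1.1.** *If $\mathcal M$ is linear, then $\mathcal M^\ell$ has a $c_\ell$-balanced random-order CR scheme and a random-order prophet inequality with ratio $c_\ell$.*

The second improvement is impossible, and we determine by how much. Let $\alpha(\ell,\rho,q)$ be the largest fraction of OPT that $q$-round threshold algorithms guarantee in random order, over all instances in which $\mathcal M$ has rank at most $\rho$.

**Theorem 1.2.** *For all $\ell,q\ge1$ and $\rho\ge2$, with absolute implied constants,*
$$\alpha(\ell,\rho,q)=\Theta\left(\min\left\{1,\ \frac{\ell\log(2q)}{\log\rho}\right\}\right).$$
*The impossibility holds already for linear matroids.*

For each fixed ℓ, fixed thresholds therefore give a ratio tending to 0 as the rank grows, on instances where Corollary 1.1 gives $c_\ell$. The number of rounds needed for a constant ratio grows as $\rho^{\Theta(1/\ell)}$.

**Comparison with earlier work:** For $\ell=1$, the constant $1-1/\mathrm e$ in random order is known for all matroids [EHKS18, LS18]. For large ℓ, Alon et al. [AGP+25] obtained $1-O(\sqrt{\log\ell/\ell})$ for every $\mathcal M^\ell$, even in adversarial order. These are the best published random-order bounds we know for general unions. For linear matroids, Corollary 1.1 gives the exact CR constant for every ℓ. For example $c_2\approx0.729$, and $1-c_\ell\sim1/\sqrt{2\pi\ell}$.

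For $\ell=q=1$, Chawla et al. [CHMS10] achieved ratio $\Omega(1/\log\rho)$. Feldman, Svensson and Zenklusen [FSZ21] gave a gammoid on which the ratio is $O(\log\log n/\log n)$ in adversarial order; see also [CGKM20]. Our example is also a gammoid, and our matching algorithm groups values by scale as in [CHMS10]. The point of Theorem 1.2 is the joint dependence on ℓ and $q$ in random order.

The proof of Theorem 1.1 uses duality as in [CVZ14, LS18], and prices an element by the decrease in a weighted rank function as in [KW12]. Treating the ℓ units of capacity separately is familiar from the uniform case [JMZ22]. Uncrossing of subspaces was used for the secretary problem on linear matroids in [BDL+26, ABHM26]. We uncross *monotone maps* from sets of unseen elements to subspaces, which lets us handle the fact that each element arrives only once. We make no claim about running time.

## 2 Preliminaries

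By the matroid union theorem [Sch03], a set $A$ is independent in $\mathcal M^\ell$ iff $|T|\le\ell r(T)$ for all $T\subseteq A$. Also, $\mathcal P(\mathcal M^\ell)=\ell\,\mathcal P(\mathcal M)\cap[0,1]^N$. Every gammoid is linear [Oxl11], and every linear matroid has a representation over a finite field [Rad57].

**Lemma 2.1.** ([FSZ21]) *Suppose $2\mathbf y$ lies in the polytope of a loopless matroid. There is a down-closed family $\mathcal F$ of independent sets such that, for each $e$, the following event has probability at least $1/2$: $I+e\in\mathcal F$ for all $I\in\mathcal F$ with $I\subseteq R(\mathbf y)-e$.*

Consider a loopless matroid on $E\supseteq N$ that restricts to $\mathcal M$, and write $r(U\mid I)=r(U\cup I)-r(I)$. For weights $w\in\mathbb R_+^E$ and $I\subseteq E$, define the *residual weight* and the *price* of $e$ by
$$\phi(w,I)=\int_0^\infty r(\{w>t\}\mid I)\,dt,\qquad p_e(w,I)=\int_0^\infty \mathbf 1\big[e\in\mathrm{span}(I\cup\{w>t\})\big]\,dt.$$
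The price is infinite exactly when $e\in\mathrm{span}(I)$. We omit $I$ when it is empty.

**Lemma 2.2.** *Let $\mathbf x$ be as in Theorem 1.1.*

*(a) $p_e(w,I)$ is nondecreasing in $w$ and $I$, and $p_e(w)\ge w(e)$.*

*(b) If $e\notin\mathrm{span}(I)$, then $\phi(w,I)-\phi(w,I+e)=p_e(w,I)$.*

*(c) Raising $w(e)$ to $a\ge w(e)$ increases $\phi(w,I)$ by $(a-p_e(w,I))^+$.*

*(d) $\sum_{e\in N}x_e\,p_e(w)\le\lambda\,\phi(w)$.*

*Proof.* Part (a) is immediate. For (b), integrate $r(U\mid I)-r(U\mid I+e)=\mathbf 1[e\in\mathrm{span}(I\cup U)]$. In (c), the integrand of $\phi$ grows by one exactly when $p_e(w,I)\le t<a$. For (d), integrate $x(N\cap\mathrm{span}\,U)\le\lambda r(U)$. ∎

## 3 Proof of the Coloring Theorem

Fix rewards $W_{e,j}\ge0$ for giving $e$ color $j$, and put $\Omega_j=\sum_e x_eW_{e,j}$. We will construct schemes whose expected reward approaches $\sum_j\pi_j\Omega_j$, and then apply duality.

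A *profile* is a tuple $v=(v_1,\dots,v_\ell)$ of vectors in $\mathbb R_+^E$. Profiles are compared coordinatewise. A *state* is a tuple $I=(I_1,\dots,I_\ell)$ of independent sets. Define
$$\Phi(v,I)=\sum_{j=1}^\ell\phi(v_j,I_j),\qquad F_j(v)=\sum_{i=j}^{\ell}\phi(v_i).$$
The potential $\Phi$ will be a lower bound on the reward still to be collected. We build it backwards in time, one element at a time.

Given $e\in N$ and a profile $v$, put $p_j=p_e(v_j)$ and $u_{\ell+1}=0$. For $j=\ell,\dots,1$, put
$$\theta_j=W_{e,j}-u_{j+1},\qquad u_j=\max\{u_{j+1},\,W_{e,j}-p_j\}=u_{j+1}+(\theta_j-p_j)^+ .$$
The profile $T_ev$ is obtained by raising each $v_j(e)$ to
$$a_j=p_j+x_e(\theta_j-p_j)^+=\max\{p_j,\ (1-x_e)p_j+x_e\theta_j\}.$$

**Lemma 3.1.** *(a) $T_ev\ge v$, and $v\le v'$ implies $T_ev\le T_ev'$.*

*(b) $F_j(T_ev)-F_j(v)\ge x_e\big(W_{e,j}-p_e(v_j)\big)$ for every $j$.*

*(c) Suppose $e$ arrives in state $I$ and is active with probability $x_e$. If it is active, give it the least color $j$ with $p_e(v_j,I_j)<\theta_j$, if there is one. The color classes remain independent, and the new state $I'$ satisfies*
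$$\mathbf E[\text{reward}+\Phi(v,I')]\ge\Phi(T_ev,I).$$

*Proof.* For (a), note that $a_j\ge p_j\ge v_j(e)$. When $v$ grows, each $p_j$ grows, so each $u_j$ shrinks and each $\theta_j$ grows. Finally, $a_j$ is nondecreasing in $p_j$ and $\theta_j$.

By Lemma 2.2(c), the left side of (b) equals $x_e\sum_{i\ge j}(\theta_i-p_i)^+=x_eu_j$. This proves (b).

For (c), let $P_i=p_e(v_i,I_i)\ge p_i$. The chosen color has finite price, so independence is preserved. The map $p\mapsto p+x_e(\theta_i-p)^+$ is nondecreasing, so
$$\Phi(T_ev,I)-\Phi(v,I)=\sum_i(a_i-P_i)^+\le x_e\sum_i(\theta_i-P_i)^+ .$$
If no color qualifies, the last sum is zero. If $j$ is the least qualifying color, the sum is at most
$$\theta_j-P_j+\sum_{i>j}(\theta_i-p_i)^+=\theta_j-P_j+u_{j+1}=W_{e,j}-P_j.$$
By Lemma 2.2(b), this equals the reward plus $\Phi(v,I')-\Phi(v,I)$ when $e$ is active. ∎

Fix a linear order on $N$. For $A=\{e_1<\dots<e_s\}$, put $T_A=T_{e_1}\circ\dots\circ T_{e_s}$. Lemma 3.1(a) gives
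$$T_Av\le T_{A'}v'\quad\text{whenever } A\subseteq A'\text{ and }v\le v'.\tag{1}$$
Suppose the elements of $A$ arrive in increasing order, starting in state $I$ and ending in state $I'$. Treat each $e\in A$ by Lemma 3.1(c) with the profile $T_{\{f\in A:f>e\}}v$. Then
$$\mathbf E[\text{reward from }A+\Phi(v,I')]\ge\Phi(T_Av,I).\tag{2}$$

The next lemma measures how fast the potential grows. An element $e$ is priced by a profile built from the elements that come after it, and this profile depends on $e$. Monotonicity lets us compare all these profiles with a common one.

**Lemma 3.2.** *Let $A$ be a random subset of $N$ with $\Pr[e\in A]=1/m$ for all $e$, and let $v$ be a random profile. Suppose each $e$ has a random profile $v^{-e}\le v$ such that $v^{-e}=v$ when $e\in A$, and $(v^{-e},A-e)$ is independent of the event $e\in A$. Then*
$$\mathbf E F_j(T_Av)-\mathbf EF_j(v)\ \ge\ \frac1m\Big(\Omega_j-\lambda\big(\mathbf EF_j(T_Av)-\mathbf EF_{j+1}(T_Av)\big)\Big).$$

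*Proof.* Let $b^e=T_{\{f\in A:f>e\}}v^{-e}$. By Lemma 3.1(b) and independence, the left side is at least
$$\mathbf E\sum_{e\in A}x_e\big(W_{e,j}-p_e(b^e_j)\big)=\frac1m\Big(\Omega_j-\mathbf E\sum_{e\in N}x_e\,p_e(b^e_j)\Big).$$
By (1), $b^e\le T_Av$ for every $e$. Lemma 2.2(a) and (d) now bound the last sum by $\lambda\phi((T_Av)_j)=\lambda(F_j(T_Av)-F_{j+1}(T_Av))$. ∎

**Lemma 3.3.** *Suppose the numbers $\Psi_j(k)$ vanish when $k=0$ or $j=\ell+1$, and that for $1\le j\le\ell$ and $1\le k\le m$,*
$$\Psi_j(k)-\Psi_j(k-1)\ge\frac1m\Big(\Omega_j-\lambda\big(\Psi_j(k)-\Psi_{j+1}(k)\big)\Big).\tag{3}$$
*Then $\Psi_1(m)\ge\sum_j\pi_j\Omega_j-o(1)$ as $m\to\infty$.*

*Proof.* Let $a=\lambda/m$. Then (3) reads
$$(1+a)\Psi_j(k)\ge\Psi_j(k-1)+\Omega_j/m+a\Psi_{j+1}(k).$$
Let $G_k$ be a sum of $k$ independent geometric variables on $\{0,1,\dots\}$, each with mean $a$. For integers $t\ge0$,
$$(1+a)\Pr[G_k>t]=\Pr[G_{k-1}>t]+a\Pr[G_k>t-1].$$
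Hence $\psi_j(k)=\lambda^{-1}\sum_{i=j}^\ell\Omega_i\Pr[G_k>i-j]$ satisfies (3) with equality. Induction upwards on $k$ and downwards on $j$ gives $\Psi_j(k)\ge\psi_j(k)$. The generating function of $G_m$ is $(1+a(1-z))^{-m}$, so $G_m$ converges to $\mathrm{Poi}(\lambda)$. ∎

When the order is unknown, the potential is an average over possible futures, while Lemma 3.1 needs a single profile. This is the only place where linearity is used. Represent $\mathcal M$ in a finite vector space $V$, and let $E$ consist of $N$ together with all nonzero vectors of $V$. Call a map on $2^N$ *increasing* if it is nondecreasing under inclusion.

**Lemma 3.4.** *In this setting, let $w$ be a random increasing map $2^N\to\mathbb R_+^E$ with finitely many possible values. There is a deterministic increasing map $\bar w$ such that*
$$\phi(\bar w(S),I)\le\mathbf E\,\phi(w(S),I)\quad\text{for all }S\subseteq N\text{ and }I\subseteq E,$$
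*with equality when $I=\emptyset$.*

*Proof.* Let $\mathcal L$ be the finite set of increasing maps from $2^N$ to subspaces of $V$. It is a lattice under pointwise sum and intersection. Let $B$ bound all the weights. Consider the nonnegative measures $\mu$ on $\mathcal L$ of total mass $B$ such that
$$\sum_{U\in\mathcal L}\mu(U)\,r(U(S)\mid I)\le\mathbf E\,\phi(w(S),I)\quad\text{for all }S,I,$$
with equality when $I=\emptyset$. They form a compact set. It is nonempty: take the maps $S\mapsto\mathrm{span}\{w(S)>t\}$, integrate over $t\in[0,B]$, and average over $w$.

Choose such a $\mu$ maximizing $\sum_U\mu(U)D(U)^2$, where $D(U)=\sum_S\dim U(S)$. Suppose its support contains incomparable maps $U$ and $U'$. Remove a small mass from each, and add that mass to each of $U+U'$ and $U\cap U'$.

On subspaces, dimension is modular and $r(\cdot\mid I)$ is submodular, so the constraints are preserved. Moreover $D(U+U')+D(U\cap U')=D(U)+D(U')$, and $D(U+U')$ exceeds both $D(U)$ and $D(U')$. The objective therefore strictly increases, a contradiction.

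Thus the support is a chain. Set $\bar w(S)(f)=\sum_U\mu(U)\mathbf 1[f\in U(S)]$, which is increasing in $S$. Since the subspaces $U(S)$ are nested, they are the level sets of $\bar w(S)$. Hence $\phi(\bar w(S),I)=\sum_U\mu(U)\,r(U(S)\mid I)$. ∎

**Proof of Theorem 1.1.** We first work in a slotted model. Each element independently picks a uniform slot in $\{1,\dots,m\}$. Let $A_k$ be the set in slot $k$, and let $S_k=A_1\cup\dots\cup A_k$. Slots are processed from $m$ down to $1$. When slot $k$ begins, the scheme learns $A_k$, and its elements then arrive in increasing order.

A random-order scheme can simulate this model. It draws $n$ independent slots, sorts them in decreasing order, and assigns them to the successive arrivals. The simulation is exact unless two slots coincide, in which case the scheme colors nothing. This has probability at most $n^2/m$, so it costs $o(1)$ reward as $m\to\infty$.

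*Part (i).* We define increasing maps $v^k$ from $2^N$ to profiles, starting with $v^0=0$. Let $Z$ contain each element independently with probability $1/k$. For each outcome of $Z$, the map
$$S\longmapsto T_{S\cap Z}\,v^{k-1}(S\setminus Z)$$
is increasing by (1). Obtain $v^k$ by applying Lemma 3.4 to each of the ℓ components of this random map.

In slot $k$, the scheme uses the rule of (2) with $A=A_k$ and $v=v^{k-1}(S_{k-1})$. Given the past, $A_k$ is distributed as $S_k\cap Z$. So (2) and Lemma 3.4 give
$$\mathbf E\big[\text{reward in slot }k+\Phi(v^{k-1}(S_{k-1}),I')\ \big|\ \text{past}\big]\ge\Phi(v^k(S_k),I).$$
Put $\Psi_j(k)=\mathbf EF_j(v^k(S_k))$. Summing over the slots shows that the expected reward is at least $\Psi_1(m)$.

The equality case of Lemma 3.4 gives $\Psi_j(k)=\mathbf EF_j(T_{A_k}v^{k-1}(S_{k-1}))$. Apply Lemma 3.2 with $v^{-e}=v^{k-1}(S_{k-1}-e)$. This profile depends only on the slots of the other elements. It is at most $v^{k-1}(S_{k-1})$ because $v^{k-1}$ is increasing. We obtain (3), and by Lemma 3.3 the reward is at least $\sum_j\pi_j\Omega_j-o(1)$.

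There are finitely many deterministic random-order schemes. Hence the vectors $(\Pr[e\text{ gets color }j])_{e,j}$ of randomized schemes form a polytope. We have shown that for every $W\ge0$, the maximum of $W$ over this polytope is at least $\sum_{e,j}W_{e,j}\pi_jx_e$. By the separating hyperplane theorem, some point of the polytope dominates $(\pi_jx_e)_{e,j}$.

*Part (ii).* Take $E=N$. All the sets $A_k$ are now known in advance, so the scheme can use the profiles $v^k=T_{A_k}\cdots T_{A_1}0$. Put $\Psi_j(k)=\mathbf EF_j(v^k)$. By (2), the expected reward is at least $\Psi_1(m)$.

Apply Lemma 3.2 with $A=A_k$, $v=v^{k-1}$ and $v^{-e}=T_{A_{k-1}-e}\cdots T_{A_1-e}0$. Here $v^{-e}\le v$ by (1). This gives (3), and we conclude as in (i).

*Part (iii).* Take $E=N$ and rewards $W_{e,j}=W_e$ that do not depend on the color. Consider an auxiliary process in which every element is offered in every slot. Each offer of $e$ is independently active with probability $x_e/m$, and each may be colored and rewarded.

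Define $T_e$ with $x_e/m$ in place of $x_e$, and put $v^0=0$ and $v^k=T_Nv^{k-1}$. Every intermediate profile in slot $k$ is at most $v^k$. So Lemma 3.1(b) and Lemma 2.2(a), (d) give (3) for $\Psi_j(k)=F_j(v^k)$. By (2) and Lemma 3.3, the auxiliary reward is at least $\sum_j\pi_j\Omega_j-o(1)$.

The slotted scheme runs this process as follows. Offers of $e$ before its own slot $k$ are inactive. If $e$ is active, then with probability $(1-x_e/m)^{m-k}$ its offer in slot $k$ is declared active and its later offers are sampled independently. In all other cases, all its offers are inactive. This produces the correct distribution of offers.

The element $e$ receives the color, if any, of its first active offer. The expected number of its further active offers is at most $\binom m2(x_e/m)^2\le x_e^2/2$. So the true reward is at least
$$\sum_eW_ex_e(\pi_1+\dots+\pi_\ell-x_e/2)-o(1),$$
and separation finishes the proof. ∎

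**Proof of Corollary 1.1.** The CR scheme accepts the elements colored in Theorem 1.1(i) with $\lambda=\ell$. For the prophet inequality, let $x_e$ be the probability that $e$ is in the optimum. Call $e$ active when $X_e$ is in its top $x_e$-quantile. The scheme sees only activity, so it earns at least $c_\ell\sum_e\mathbf E[X_e;\,e\text{ active}]\ge c_\ell\,\mathrm{OPT}$. ∎

We record one more consequence. Let $\nu_j(S)=|S|-r_{\mathcal M^j}(S)$, with $\nu_0(S)=|S|$.

**Corollary 3.1.** *For any matroid, any $\mathbf x$ as in Theorem 1.1, and any $j\ge1$, we have $\mathbf E\,\nu_j(R(\mathbf x))\le x(N)(\mathrm e\lambda/j)^j$.*

*Proof.* With $j$ colors, Theorem 1.1(ii) leaves an active element uncolored with probability at most $\mathbf E(\mathrm{Poi}(\lambda)-j)^+/\lambda\le\Pr[\mathrm{Poi}(\lambda)\ge j]\le\lambda^j/j!$. ∎

## 4 Proof of the Bound for Threshold Algorithms

**The example:** Fix $L\ge1$, and put $K=2^{12\ell}$ and $m_j=K^{2L-j}$. For $j=1,\dots,L$, *class* $j$ consists of $m_j$ complete binary trees of depth $L$. We form a directed graph as follows.

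- Every non-root node has an arc to its parent.
- Every node of depth $k\ge1$ in class $j$ has an arc to every root of classes $j+k,\dots,L$.
- Every leaf has ℓ source vertices with an arc into it.

The sources are the elements. Let $N_j$ be the elements of class $j$, and $N(a)$ the elements below a node $a$. A set is independent in $\mathcal M$ if it can be linked to roots by vertex-disjoint paths. This is a gammoid of rank at most $K^{2L}=2^{24\ell L}$.

A set $A$ is independent in $\mathcal M^\ell$ iff it can be routed to roots with at most ℓ paths through each vertex. One direction is clear. For the other, Menger's theorem shows that such a routing forces $|T|\le\ell r(T)$ for every $T\subseteq A$.

An element of $N_j$ has value $1/(\ell m_j)$ with probability $2^{-L}$, and value zero otherwise. Each class thus has expected total value 1. The number $Y$ of positive elements in a tree has mean ℓ and variance at most ℓ, so $\mathbf E\min(Y,\ell)\ge\ell-\sqrt\ell/2$. Any ℓ elements of a tree can be routed to its own root. Therefore $\mathrm{OPT}\ge L/2$.

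Class $j$ reaches at most $2m_j$ roots, so every independent set has value at most $2L$.

The next lemma shows that admitting a $2^{-k}$ fraction of one class blocks all classes more than $2k+2$ steps above it.

**Lemma 4.1.** *Let $k\ge1$, $d=2k+3$ and $j+d\le L$. Let $\mathbf z\in[0,2^{-L}]^{N_j}$ satisfy $z(N_j)\ge2^{-k}\ell m_j$. With probability at least $1-8K^{-L}$, the set $R=R(\mathbf z)$ spans $N_{j+d}\cup\dots\cup N_L$ in $\mathcal M^\ell$.*

*Proof.* Call a depth-$k$ node $a$ of class $j$ *crowded* if $R\cap N(a)$ has at least $\ell+1$ elements, not all below one node of depth $d$.

We first show that if the conclusion fails, then few nodes are crowded. Let $A$ be a basis of $R$ in $\mathcal M^\ell$, and suppose $A+e$ is independent for some $e$ of class at least $j+d$. Route $A+e$ and delete the path of $e$. This leaves spare capacity at a root $o$ of class at least $j+d$.

Let $b$ be a depth-$d$ node of class $j$, and suppose $f\in(R\setminus A)\cap N(b)$. The path from $f$ up to $b$ and then to $o$ cannot be added. So some node on it, at or below $b$, carries ℓ paths, and all of these start in $N(b)$. Hence every such $b$ satisfies $|A\cap N(b)|\ge\min(\ell,|R\cap N(b)|)$.

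It follows that $|A\cap N(a)|\ge\ell+1$ for every crowded $a$. One of these elements has a path avoiding $a$, and that path ends at a root of class greater than $j+k$. The number of crowded nodes is therefore at most
$$\ell\sum_{i>j+k}m_i\le\frac{\ell\,m_{j+k}}{K-1}<\frac{m_{j+k}}4.\tag{4}$$

We now show that (4) is unlikely. Put $\eta=2^{-d}$. Each of the $2^km_j$ depth-$k$ nodes has $z(N(a))\le2^{-k}\ell$. Those with $z(N(a))<4\eta\ell$ carry total mass at most $2^{-k-1}\ell m_j$. So at least $m_j/2$ nodes have $z(N(a))\ge4\eta\ell$.

Fix such a node. Each depth-$d$ subtree has mass at most $\eta\ell$, so some union of these subtrees has mass in $[\eta\ell,2\eta\ell)$. Each element has mass at most $\eta$, so the rest of $N(a)$ contains ℓ disjoint sets with mass in $[\eta,2\eta)$. If $R$ meets all these $\ell+1$ sets, then $a$ is crowded. This has probability at least
$$(\eta/2)^{\ell+1}=2^{-(2k+4)(\ell+1)}\ge K^{-k}.$$
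The number of crowded nodes is thus a sum of independent indicators with mean at least $m_{j+k}/2$. By Chebyshev's inequality, it is below $m_{j+k}/4$ with probability at most $8/m_{j+k}\le8K^{-L}$. ∎

**Lemma 4.2.** *On this instance, every $q$-round threshold algorithm earns at most $25+4\log q$ in expectation.*

*Proof.* We may assume $q\le2^L$, since no algorithm earns more than $2L$. Fix the internal randomness of the algorithm. Generate the order from independent uniform arrival times in $[0,1]$, and cut $[0,1]$ into $H=4^L$ equal intervals. A threshold update is dated at the arrival just before it.

For $0\le s<h\le H$, let $R_{s,h}$ be the set of positive elements that arrive in interval $h$ and clear the thresholds in force at time $s/H$. Condition on everything up to time $s/H$. The unseen elements remain independent. The conditional expected value of $R_{s,h}\cap N_j$ does not depend on $h$; call it $\delta_{s,j}/H$.

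Consider the following events, over all admissible indices.

1. The elements of class $j$ in interval $h$ have total value at most $2/H$.
2. The value of $R_{s,h}\cap N_j$ is at most $\delta_{s,j}/H+1/(HL)$.
3. If $u\delta_{s,j}/H\ge2^{-k}$, then $R_{s,s+1}\cup\dots\cup R_{s,s+u}$ spans all classes from $j+2k+3$ on.

There are at most $2H^2L$ events of the first two kinds. Each concerns a sum with (conditional) variance at most $K^{-L}$, so each fails with probability at most $H^2L^2K^{-L}$. There are at most $H^2L^2$ events of the third kind, and Lemma 4.1 applies conditionally to each.

The total failure probability is at most $10H^4L^3K^{-L}\le10L^3/16^{L}$. Failures therefore contribute at most $20L^4/16^L<2$ to the expected value. Assume from now on that all the events hold.

Set aside the first interval, the intervals containing an update, and the intervals just after those. There are at most $2q$ of them, and together they contribute at most $2q\cdot2L/H\le2$.

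For any other interval $h$, let $s$ be the last earlier interval containing an update, or $0$ if there is none. Put $u=h-1-s\ge1$. Let $i$ be the largest class from which an element is accepted in interval $h$, assuming there is one.

The set accepted before interval $h$ spans $R_{s,s+1}\cup\dots\cup R_{s,s+u}$. So the third event implies $\delta_{s,j}<2^{-k}H/u$ whenever $j\le i-2k-3$. We bound the five classes $i-4,\dots,i$ by the first event and take the lower classes in pairs. The value accepted in interval $h$ is at most
$$\frac1H\Big(1+10+2\sum_{k\ge1}\min\{2,\,2^{-k}H/u\}\Big)\le\frac{15+4\log(H/u)}H .$$

Within one round, $u$ takes the values $1,2,\dots,\tau H$ for some $\tau$. These intervals contribute at most
$$\int_0^\tau\big(15+4\log(1/t)\big)\,dt\le\tau\big(21+4\log(1/\tau)\big).$$
The right side is concave and increasing on $[0,1]$. There are at most $q$ rounds, and their values of $\tau$ sum to at most 1. They therefore contribute at most $21+4\log q$ in total. ∎

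**A matching algorithm:** Now consider an arbitrary instance, and let $O$ be its random optimum. For a range of values $J$, let $\mathrm{OPT}_J=\mathbf E\sum_{e\in O}X_e\mathbf 1[X_e\in J]$. Put
$$\Lambda=\max\{6^\ell/4,\ q^{\ell/2}/8\}.$$
Then $\Lambda\ge(3/2)^\ell$ always, and $\Lambda\ge q^{\ell/4}$ when $q\ge2^{12}$. So $\log\Lambda=\Omega(\ell\log(2q))$.

**Lemma 4.3.** *For $a>0$ and $J=[a,a\Lambda]$, some $q$-round threshold algorithm earns at least $\mathrm{OPT}_J/68$ in random order.*

*Proof.* Let $x_e=\Pr[e\in O,\ X_e\in J]$, so that $\mathbf x\in\mathcal P(\mathcal M^\ell)$, and put $\mathbf y=\mathbf x/17$. Let $t_e$ be the threshold that $e$ clears with probability $y_e$, and call $e$ active if it does. Active elements have value at least $a$. Since they occupy the top quantiles,
$$G:=\mathbf E\sum_{e\text{ active}}\min(X_e,a\Lambda)\ \ge\ \max\{a\,y(N),\ \mathrm{OPT}_J/17\}.$$

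We use only the thresholds $t_e$ and $\infty$. Let $S$ be the set of elements that clear the threshold in force when they arrive. We will ensure two properties:

- Given its value and label, an active element is in $S$ with probability at least $1/2$.
- $\mathbf E\,\nu_\ell(S)\le y(N)/(4\Lambda)$.

The accepted set is a basis of $S$ in $\mathcal M^\ell$, so it omits exactly $\nu_\ell(S)$ elements of $S$. Its expected value is then at least $G/2-a\Lambda\,\mathbf E\nu_\ell(S)\ge G/4$, as required.

If $\Lambda=6^\ell/4$, keep the thresholds $t_e$ throughout. Corollary 3.1 gives $\mathbf E\nu_\ell(S)\le y(N)(\mathrm e/17)^\ell\le y(N)6^{-\ell}$.

Otherwise, put $\ell_1=\lceil\ell/2\rceil$ and $\ell_2=\lfloor\ell/2\rfloor$. Let $\mathcal F$ be the family of Lemma 2.1 for $\mathbf y$ and $\mathcal M^{\ell_1}$. The algorithm simulates uniform arrival times and keeps an auxiliary set $B$. An active element $e$ joins $B$ on arrival if $B+e\in\mathcal F$.

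At each time $0,1/q,\dots,(q-1)/q$, the threshold of $e$ is set to $t_e$ if $B+e\in\mathcal F$, and to $\infty$ otherwise. Since $\mathcal F$ is down-closed, $B\subseteq S$. Lemma 2.1 now gives the first property.

Condition on the final set $B$ and the arrival times of its members. For $e\notin B$, let $\sigma_e$ be the first time at which $e$ can no longer be added to $B$, or 1 if there is none. For the elements outside $B$, the conditioning says exactly that no $e$ is active and arrives before $\sigma_e$. These elements therefore remain independent.

To lie in $S\setminus B$, the element $e$ must be active and arrive in $[\sigma_e,\sigma_e+1/q]$. This has conditional probability at most $(y_e/q)/(1-y_e)\le2y_e/q$. Since $B$ is independent in $\mathcal M^{\ell_1}$ and $\nu_{\ell_2}$ is monotone,
$$\mathbf E\,\nu_\ell(S)\le\mathbf E\,\nu_{\ell_2}(S\setminus B)\le\mathbf E\,\nu_{\ell_2}(R(2\mathbf y/q))\le2y(N)\,q^{-1-\ell_2}\le 2y(N)\,q^{-\ell/2}.$$
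The third inequality is trivial for $\ell=1$. For $\ell\ge2$, it is Corollary 3.1 with $\lambda=2\ell/(17q)$, using $\ell\le3\ell_2$ and $6\mathrm e<17$. This gives the second property. ∎

**Proof of Theorem 1.2.** For the impossibility, take $L=\lfloor\log\rho/(24\ell)\rfloor$. If $L=0$, the claim is trivial. Otherwise Lemma 4.2 and $\mathrm{OPT}\ge L/2$ give
$$\alpha(\ell,\rho,q)\le\frac{50+8\log q}{L}=O\left(\frac{\ell\log(2q)}{\log\rho}\right).$$

For the algorithm, note that $|O|\le\ell\rho$. So values below $\mathrm{OPT}/(2\ell\rho)$ contribute at most $\mathrm{OPT}/2$.

For $J=[\mathrm{OPT},\infty)$, define $\mathbf x$ as in Lemma 4.3. Then $x(N)\le1$. Use fixed thresholds that are cleared with probabilities $x_e/2$. An element that clears its threshold is the only one to do so with probability at least $1/2$. These thresholds therefore earn at least $\mathrm{OPT}_J/4$.

The remaining values are covered by
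$$\left\lceil\frac{\log(2\ell\rho)}{\log\Lambda}\right\rceil=O\left(1+\frac{\log\rho}{\ell\log(2q)}\right)$$
ranges of the form in Lemma 4.3. Running the algorithm for the range with the largest $\mathrm{OPT}_J$ proves the theorem. ∎

We have not proved Theorem 1.1(i) for non-linear matroids, since Lemma 3.4 relies on the modular law. It remains open whether the term $x_e/2$ in part (iii) can be removed for all matroids, and whether the scheme of part (i) can be implemented in polynomial time.
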